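# Space curves obstruct rational catalogues of normal forms for flat systems of differential weight $n+m+9$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether flat control-affine systems with $n$ states, $m$ controls and bounded differential weight can always be listed by normal forms with free coefficients, as $x$-flat systems with five states and two controls can. We extend the nontriangular five-dimensional form to more controls and show that it is governed by two commuting matrix pencils. Every smooth connected real algebraic space curve with a real point arises from such pencils and describes the singularities of the flat output. We deduce that, for $m\ge16$ and $n=4m-9$, the flat systems of differential weight at most $n+m+9$ cannot be listed, even at generic points, by countably many normal forms that stay within this class and depend rationally on free parameters. Any such list misses an $x$-flat bilinear system. For $m\ge30$, the same holds with meromorphic dependence on the parameters.

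## 1. Introduction

In this paper, we study the existence of catalogues of normal forms for flat systems

$$
\Sigma:\quad \dot x=f(x)+\sum_{i=1}^m u_ig_i(x),
$$

where $x$ ranges over an open subset of $\mathbb R^n$, all vector fields are $\mathcal C^\infty$-smooth, and $g_1,\dots,g_m$ are pointwise independent. Flatness is due to Fliess, Lévine, Martin and Rouchon [5]. Complete lists of normal forms are known for static feedback linearizable systems [1], for systems of differential weight $n+m+1$ [13], and for $(x,u)$-flat systems with four states and two controls [14]. More recently, general triangular forms with two and three controls have been studied in [6, 7, 8].

Our starting point is the list given by Nicolau, Gstöttner and Respondek [12] for $x$-flat systems with five states and two controls. It is sorted by differential weight. Its entries contain arbitrary functions, restricted only by non-equalities and by the vanishing of a few Taylor coefficients. Exactly one entry is not triangular:

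$$
NF_{13}:\quad
\begin{aligned}
\dot z_1&=v_1, &\dot z_2&=z_3+z_4v_1,\\
&&\dot z_3&=a+(b-z_5)v_1,\\
&&\dot z_4&=z_5+cv_1,\\
&&\dot z_5&=v_2,
\end{aligned}
$$

where $a,b,c$ are functions of $z_1,\dots,z_4$. It is also the only entry whose singularities involve $\dot v_1$. The authors of [12] describe a catalogue of all flat systems as an open problem. We ask what $NF_{13}$ becomes with more controls, and whether a catalogue of their kind can then exist at all.

We will prove that the multi-input version of $NF_{13}$ is subject to a matrix equation $AB=BA$, which is vacuous in dimension five. Its solutions encode algebraic space curves of every genus. The moduli of curves of large genus cannot be parametrized freely, and this obstruction passes to control systems. In particular, with $55$ states and $16$ controls, there is no countable catalogue of $x$-flat systems that is sorted by differential weight and is rational in its free parameters.

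The algebraic geometry that we use is known. The passage from curves to matrices of linear forms comes from the theory of Ulrich sheaves and Chow forms of Eisenbud and Schreyer [4], and the facts on moduli spaces come from [2, 3, 10]. Our contribution is the link with flatness, together with a rigidity result showing that the link survives perturbations of the system that keep the differential weight at most $n+m+9$.

## 2. Flatness

For $u,a\in\mathbb R^m$, put

$$
g_a=\sum a_ig_i,\qquad F_u=f+g_u,\qquad \mathcal D=\operatorname{span}\{g_1,\dots,g_m\}.
$$

In Lie brackets, the subscripts $u$ and $a$ are treated as constants. Two systems are *locally static feedback equivalent* if they are related by a local diffeomorphism and an invertible feedback $u=\alpha(x)+\beta(x)\tilde u$. Modulo $\mathcal D$, the bracket of a section of $\mathcal D$ with a section of $\mathcal D$, or of $f+\mathcal D$, depends only on the values of the two sections at the point considered. These brackets therefore define a feedback invariant tensor.

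A point $(x_0,u_0,\dot u_0,\dots)$ of a jet space of sufficiently high order is called a *point over $x_0$*.

**Definition 1.** An $m$-tuple $\varphi$ of smooth functions of $x$, $u$ and finitely many derivatives of $u$ is a *flat output* at a point over $x_0$ if, near that point,

$$
x=\gamma\big(\varphi_i^{(j)}:j<s_i\big),\qquad u=\delta\big(\varphi_i^{(j)}:j\le s_i\big) \tag{1}
$$

for some smooth maps $\gamma,\delta$ and integers $s_1,\dots,s_m$. If $\varphi$ depends on $x$ alone, the system is *$x$-flat*.

The differentials $d\varphi_i^{(j)}$ of a flat output are linearly independent, see, e.g., [11]. With the $s_i$ chosen minimal, the *differential weight* of $\varphi$ is $m+\sum s_i$, which we write as $n+m+d$. The *differential difference* $\operatorname{ddiff}(\Sigma,x_0)$ is the least such $d$ among all flat outputs at all points over $x_0$, including flat outputs that depend on the controls. It is infinite if there is none.

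## 3. Main results: normal forms

Let $n=l+4r$ and $m=l+r$, with $l,r\ge1$. We use states $z\in\mathbb R^l$ and $y,p,q,w\in\mathbb R^r$, and controls $v\in\mathbb R^l$ and $\tilde v\in\mathbb R^r$. Write $\zeta=(z,y,p,q)$ and $\xi=(1,v)$, so that $\dot\xi=(0,\dot v)$. Affine functions of $v$ are regarded as linear functions of $\xi=(\xi_0,\dots,\xi_l)$. Consider

$$
NF(l,r):\quad
\begin{aligned}
\dot z&=v,&\dot y&=h(\zeta,\xi),\\
&&\dot p&=\sigma(\zeta,\xi)-B(\zeta,\xi)w,\\
&&\dot q&=\tau(\zeta,\xi)+A(\zeta,\xi)w,\\
&&\dot w&=\tilde v,
\end{aligned}
$$

where $h,\sigma,\tau$ are linear in $\xi$, and $A=\partial h/\partial p$, $B=\partial h/\partial q$. Omitting $\zeta$, put

$$
Q(\xi)=\begin{pmatrix}A(\xi)&B(\xi)\end{pmatrix},\qquad
P(\xi)=\begin{pmatrix}-B(\xi)\\ A(\xi)\end{pmatrix},\qquad
\Omega(\xi,\xi')=Q(\xi)P(\xi').
$$

The following two conditions are part of the definition of $NF(l,r)$.

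**(C1)** $A(\xi)B(\xi)=B(\xi)A(\xi)$ identically. Equivalently, $\Omega(\xi,\xi')=-\Omega(\xi',\xi)$.

**(C2)** At the base point, $\Omega(\xi,\xi')$ is invertible for some $\xi,\xi'$.

**Theorem 1.** *Let $\Sigma$ have $n=l+4r$ states and $m=l+r$ controls, and let $\varphi(x)$ be an $m$-tuple of smooth functions near $x_0$. Then (i) and (ii) are equivalent.*

*(i) The following three properties hold.*

- *(a) $\varphi$ is a flat output at some point over $x_0$, with all $s_i\le4$.*
- *(b) The matrix $L_g\varphi=(L_{g_j}\varphi_i)$ has constant rank $l$.*
- *(c) For some $u^*,a^*\in\mathbb R^m$, the distribution $\mathcal W=\mathcal D\cap\ker d\varphi$ satisfies*
$$\dim\big(\mathcal D+[F_{u^*},\mathcal W]+[g_{a^*},\mathcal W]\big)(x_0)=m+2r.$$

*(ii) Around $x_0$, the system is static feedback equivalent to $NF(l,r)$, with $\varphi=(z,y)$ up to a permutation.*

*Moreover, $(z,y)$ is a flat output of $NF(l,r)$ exactly where $\det\Delta\ne0$, with*

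$$
\Delta=\Omega(\dot\xi,\xi)+\frac{\partial k}{\partial q}A-\frac{\partial k}{\partial p}B,
\qquad
k=\frac{\partial h}{\partial z}v+\frac{\partial h}{\partial y}h+A\sigma+B\tau. \tag{2}
$$

In the rest of this section $l=3$, that is,

$$m=r+3,\qquad n=4r+3=4m-9.$$

We next give an open condition on $\Sigma$ that forces this form, without any knowledge of a flat output. Fix a state $x$ and complexify all vector spaces. Put

$$\rho(u,a)=\dim\big(\mathcal D+[F_u,\mathcal D]+[g_a,\mathcal D]\big)(x).$$

Call a subspace $W\subset\mathbb C^m$ *isotropic* if $[g_a,g_b](x)\in\mathcal D(x)$ for all $a,b\in W$, and write $g_W=\{g_b:b\in W\}$. We say that **(N)** holds at $x$, for a pair $(u^*,a^*)$, if the following conditions hold.

**(N1)** The $g_i$ are independent, and the fields $g_i$, $[g_i,g_j]$, $[g_i,[g_j,g_k]]$ span the tangent space.

**(N2)** $\rho(u^*,a^*)\ge2m+10$, and every subspace of codimension two in $\mathbb C^m$ contains a vector $a$ with $\rho(u^*,a)\ge2m+8$.

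**(N3)** Every isotropic $W$ of dimension $r$ satisfies
$$\dim\big(\mathcal D+[F_{u^*},g_W]+[g_{a^*},g_W]\big)(x)=m+2r.$$

Condition (N) is feedback invariant, provided that $(u^*,a^*)$ is transformed with the system. It is Zariski open in $(u^*,a^*)$ and the 2-jet of $\Sigma$ at $x$. Indeed, a subspace violating (N2) or (N3) is described by closed conditions, and projection along a Grassmannian is a closed map.

**Proposition 1.** *Suppose that (N) holds at $x_0$ for a real pair $(u^*,a^*)$. Let $\varphi$ be any flat output at a point over $x_0$, of differential weight at most $n+m+9$. Then its weight is exactly $n+m+9$. Moreover, there are points arbitrarily close to the given one around which $\varphi$ depends on $x$ only and satisfies Theorem 1(i), with $l=3$ and with the pair $(u^*,a^*)$.*

Now let $C\subset\mathbb P^3$ be a smooth connected complex projective curve of degree $r$ and genus $G$, defined over $\mathbb R$ and having a real point. Let $L$ be a line bundle on $C$, defined over $\mathbb R$, with

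$$\deg L=G-1,\qquad H^0(C,L)=0.$$

Such bundles exist. The real points of $C$ are Zariski dense, so one may take $L=\mathcal O_C(o_1+\dots+o_G-o_0)$ for general real points $o_i$.

**Theorem 2.** *There are commuting $r\times r$ matrices $A(\xi),B(\xi)$ of real linear forms such that $L(1)$ is the cokernel of $Q:\mathcal O_{\mathbb P^3}(-1)^{2r}\to\mathcal O_{\mathbb P^3}^{\,r}$, and such that the bilinear system*

$$
\Sigma_{C,L}:\quad \dot z=v,\quad \dot y=Ap+Bq,\quad \dot p=-Bw,\quad \dot q=Aw,\quad \dot w=\tilde v
$$

*has the following properties.*

*(i) It is of the form $NF(3,r)$. The tuple $(z,y)$ is a flat output exactly where $\dot v\ne0$ and the complex projective line through $(1:v)$ and $(0:\dot v)$ misses $C$.*

*(ii) If $r\ge13$ and $C$ does not lie in the plane $\xi_0=0$, then at every state $x$ condition (N) holds for some real pair, and $\operatorname{ddiff}(\Sigma_{C,L},x)=9$.*

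To state the main theorem, we must say what a normal form with free coefficients is. Only the Taylor coefficients of $f,g_1,\dots,g_m$ of order at most two will matter.

**Definition 2.** A set of germs of systems $(\Sigma,x_0)$ is a *rational form* if the set of 2-jets of its members equals $\Phi(O)$, where $O\subset\mathbb R^N$ has nonempty interior and the components of $\Phi$ are quotients of polynomials whose denominators do not vanish on $O$. It is a *meromorphic form* if the same holds with entire functions on $\mathbb C^N$ in place of polynomials.

**Theorem 3.** *Let $n=4m-9$. Consider either*

*(i) $m\ge16$ and a countable collection of rational forms, or*

*(ii) $m\ge30$ and a countable collection of meromorphic forms.*

*Assume that every member $(\Sigma,x_0)$ of every form has differential difference at most $9$ at $x_0$, or merely at states arbitrarily close to $x_0$. Then there is a system $\Sigma_{C,L}$ with $n$ states and $m$ controls, $x$-flat and of differential difference $9$ at every state, that is nowhere locally static feedback equivalent to a member of the collection.*

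In particular, in these dimensions the $x$-flat systems cannot be covered by countably many such forms, each consisting of systems of a single differential weight. Indeed, only the entries of weight $n+m+9$ could contain the systems $\Sigma_{C,L}$ of Theorem 2(ii).

## 4. Discussion of the normal forms

*4.1 The form $NF(l,r)$.* For $l=1$, one may take $h=p+vq$. Then $A=I$ and $B=vI$, so (C1) and (C2) hold automatically. If also $r=1$, absorbing the drift part of $\tau$ into $w$ gives $NF_{13}$. In that case $k=a+bv+cv^2$, and (2) reads

$$
\Delta=\dot v+a_q-(a_p-b_q)v-(b_p-c_q)v^2-c_pv^3,
$$

which is the regularity expression of [12].

In general, the part of $\det\Delta$ of highest degree in $\dot v$ is $\det\Omega(\dot\xi,\xi)$. For $\Sigma_{C,L}$, this is the Eisenbud–Schreyer formula for the Chow form of $C$ [4, Theorem 0.3]. The term $\dot v_1$ found in [12] is thus the smallest instance of a resultant.

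*4.2 Rational and meromorphic forms.* Every entry of [12] is a rational form. Its parameters are the base point and the Taylor coefficients of its arbitrary functions. A condition such as $b_2(z_0)=0$ removes one parameter, and the regularity conditions restrict $O$. Definition 2 also allows derivatives of arbitrary functions and any number of real constants. Meromorphic forms allow, in addition, the exponential and trigonometric expressions that are common in mechanical models.

*4.3 The scope of Theorem 3.* Theorem 2 alone would not suffice. The systems $\Sigma_{C,L}$ might be special members of a large rational form whose general member has an unrelated flat output and carries no curve. Proposition 1 excludes this, and it is here that the bound on the differential weight is used.

We make no claim about forms that mix weight $n+m+9$ with higher weights, nor about the optimality of the numbers $9$, $16$ and $30$. Descriptions involving unsolved equations, such as (C1), are not excluded either.

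## 5. Examples

*Example 5.1.* Let $C$ be the twisted cubic $(s^2t:st^2:s^3:t^3)$, and let $L(1)=\mathcal O_{\mathbb P^1}(2)$, with basis of sections $s^2,st,t^2$. The construction of Section 6.3 gives

$$
A=\begin{pmatrix}1&0&-v_3\\-v_2&1&0\\0&-v_2&1\end{pmatrix},\qquad
B=\begin{pmatrix}v_1&-v_3&0\\0&v_1&-v_3\\-v_2&0&v_1\end{pmatrix}.
$$

The resulting system has $15$ states and $6$ controls. For $\dot v\neq0$, its flat output is singular exactly when the tangent line to $v(t)$ meets the complex projective closure of the curve $\theta\mapsto(\theta,\theta^{-1},\theta^2)$.

*Example 5.2.* Let $z,v$ be imaginary quaternions and let $y,p,q,w,\tilde v$ be quaternions. The system

$$
\dot z=v,\quad \dot y=p+vq,\quad \dot p=-vw,\quad \dot q=w,\quad \dot w=\tilde v
$$

is of the form $NF(3,4)$, with $\ddot y=\ddot z\,q$ and $\det\Delta=|\dot v|^4$. Its singular set has real codimension three, whereas that of $NF_{13}$ is a hypersurface.

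## 6. Proofs

### 6.1 Proof of Theorem 1

**Lemma 1.** *For commuting complex $r\times r$ matrices $A,B$, the matrix $P$ is injective if and only if $Q$ is surjective. In that case $\ker Q=\operatorname{im}P$.*

*Proof.* Split $\mathbb C^r$ into joint generalized eigenspaces. If $(0,0)$ is not a joint eigenvalue, some linear combination of $A$ and $B$ is invertible, and both properties hold. Otherwise $A$ and $B$ have a common right null vector and a common left null vector, and both properties fail. The last assertion follows from $QP=0$ by counting dimensions. ∎

*Proof of (ii) ⇒ (i) and of the regularity condition.* By (C1), $w$ cancels from the second derivative of $y$:

$$\ddot y=h(\zeta,\dot\xi)+k(\zeta,v).$$

Hence the $4m=n+3l$ functions $\varphi,\dots,\varphi^{(3)}$ depend only on $(x,v,\dot v,\ddot v)$. Their Jacobian is block triangular. Its diagonal blocks are an identity matrix,

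$$K=\frac{\partial(\dot y,\ddot y)}{\partial(p,q)},\qquad\text{and}\qquad \frac{\partial y^{(3)}}{\partial w}=\Delta .$$

So $\det\Delta\neq0$ is necessary for $\varphi$ to be a flat output.

Conversely, let $\Delta$ be invertible. The upper half of $K$ is $Q(\xi)$, and $KP(\xi)=\binom{0}{\Delta}$. Thus $P(\xi)$ is injective, and Lemma 1 gives $\ker K\subset\operatorname{im}P(\xi)$. It follows that $\ker K=0$. The inverse function theorem now expresses $x$ through $\varphi,\dots,\varphi^{(3)}$, and the controls are $v=\dot z$ and $\tilde v=\dot w$.

By (C2), density and skew-symmetry, $\Omega(\xi^1,\xi^2)$ is invertible for some $\xi^1=(1,v^1)$ and $\xi^2=(0,v^2)$. Taking $v=v^1$, and for $\dot v$ a large multiple of $v^2$, proves (a). Property (b) is clear, with $\mathcal W=\operatorname{span}\{\partial_w\}$.

If $P(\xi^1)b+P(\xi^2)b'=0$, multiplication by $Q(\xi^1)$ and by $Q(\xi^2)$ gives $b'=b=0$. The columns of $P(\xi^1)$ and $P(\xi^2)$ are the components, along $\partial_p,\partial_q$, of the brackets in (c). This proves (c).

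*Proof of (i) ⇒ (ii).* By (b), after a permutation and a feedback, we have $\varphi=(z,y)$ and $\dot z=v$, and the vector fields of the remaining controls $\tilde v$ span $\mathcal W$. Put

$$X_\xi=\xi_0f+\sum_{i=1}^l\xi_ig_i,\qquad h(\xi)=L_{X_\xi}y .$$

By (a), the span of $d\varphi,\dots,d\varphi^{(3)}$ contains $dx,dv,d\dot v,d\ddot v$. Its rank is $n+3l$, so it is spanned by these forms. In particular, $\ddot y$ and $y^{(3)}$ do not depend on $\tilde v$. This means that, for all sections $b$ of $\mathcal W$,

$$L_bh(\xi)=0,\qquad L_bL_{X_\xi}h(\xi)=0. \tag{3}$$

These identities hold for an open set of $v$. They are homogeneous polynomial identities in $\xi$, so they hold for all $\xi$.

Freeze $v,\dot v$ at their values at the flat point. Then $z,y,\dot y,\ddot y$ are $n-r$ independent functions of $x$, all annihilated by $\mathcal W$. Hence *$\mathcal W$ is involutive*. So far, (c) has not been used.

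Choose $\xi^1=(1,v^1)$ and $\xi^2=(0,v^2)$ such that $X_{\xi^1}$ and $X_{\xi^2}$ agree at $x_0$, modulo $\mathcal W$, with the fields $F_{u^*}$ and $g_{a^*}$ of (c). The distribution $\mathcal E=\ker d\varphi$ has rank $3r$. By (3), it contains all brackets $[b,X_\xi]$. By (c), it is therefore spanned by $\mathcal W$, $[\mathcal W,X_{\xi^1}]$ and $[\mathcal W,X_{\xi^2}]$.

Define $\Theta(\xi,\xi'):\mathcal W\to\mathbb R^r$ by

$$\Theta(\xi,\xi')b=L_bL_{X_{\xi'}}h(\xi)=dh(\xi)\,[b,X_{\xi'}].$$

By (3), $\Theta$ is skew-symmetric in $\xi,\xi'$.

We claim that $\Theta(\xi^1,\xi^2)$ is invertible at $x_0$. Suppose that a row vector $\lambda$ annihilates it. Then $\lambda\,dh(\xi^i)$ vanishes on $\mathcal E(x_0)$ for $i=1,2$. Therefore

$$\lambda\Theta(\xi,\xi^i)=-\lambda\Theta(\xi^i,\xi)=0$$

for every $\xi$, and so $\lambda\,dh(\xi)$ vanishes on $\mathcal E(x_0)$ for every $\xi$. The independence of $z,y,\dot y$ gives $\lambda=0$, which proves the claim.

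Set

$$p=h(\xi^1),\qquad q=h(\xi^2),\qquad w=L_{X_{\xi^1}}q.$$

On the above generators of $\mathcal E$, the matrix of $(dp,dq,dw)$ is block triangular with invertible diagonal blocks. Thus $(z,y,p,q,w)$ are coordinates, $\mathcal W=\operatorname{span}\{\partial_w\}$, and $h$ does not depend on $w$.

In the frame $\partial_w$ we have $\Theta(\xi^2,\xi^1)=I$, and the chain rule gives

$$\Theta(\xi,\xi')=A(\xi)\Theta(\xi^1,\xi')+B(\xi)\Theta(\xi^2,\xi').$$

Taking $\xi'=\xi^1$ and $\xi'=\xi^2$, and using skew-symmetry, we obtain

$$\frac{\partial\dot p}{\partial w}=\Theta(\xi^1,\xi)=-B(\xi),\qquad \frac{\partial\dot q}{\partial w}=\Theta(\xi^2,\xi)=A(\xi).$$

Hence $\dot p$ and $\dot q$ have the required form and $\Theta=\Omega$, which gives (C1) and (C2). A feedback on $\tilde v$ gives $\dot w=\tilde v$. ∎

For later use, note that in these coordinates

$$A(\xi^1)=B(\xi^2)=I,\qquad A(\xi^2)=B(\xi^1)=0. \tag{4}$$

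### 6.2 Proof of Proposition 1

Let $\varphi$ satisfy (1), with $\sum s_i=n+d$. For $k\ge0$, define pointwise

$$
\mathcal Y_k=\operatorname{span}\{d\varphi_i^{(j)}:0\le j<s_i-k\},\qquad
N_k=\big\{\lambda\in(\mathbb R^m)^*:\lambda\,du\in\mathcal Y_k+\operatorname{span}\{dx\}\big\}.
$$

Put $c_k=\dim N_k$, so that $c_0\ge c_1\ge\cdots$. The next lemma holds for any $n$ and $m$. Its second part elaborates on the commutation argument behind the ruled manifold criterion of Sluis and Rouchon [15, 16].

**Lemma 2.** *On an open dense subset of the domain of (1), the following hold.*

*(i) $\sum_kc_k\le d$. If equality holds and $c_3=0$, then $\mathcal Y_0\subset\operatorname{span}\{dx,du,d\dot u,d\ddot u\}$.*

*(ii) $[g_a,g_b]\in\mathcal D+[F_u,\mathcal D]$ for all $a\in N_2^\perp$ and $b\in N_0^\perp$.*

*Proof.* We work where the ranks of $\mathcal Y_k+\operatorname{span}\{dx\}$, of $N_k$ and of $\mathcal D+[F_u,\mathcal D]$ are locally constant.

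(i) For each $\lambda$ in a smooth basis of $N_k$, choose a smooth form $\lambda\,du+\theta\,dx\in\mathcal Y_k$. Its $k$-th time derivative belongs to $\mathcal Y_0$ and equals $\lambda\,du^{(k)}$ modulo $dx,du,\dots,du^{(k-1)}$. Together with $dx$, these derivatives are $n+\sum c_k$ independent elements of $\mathcal Y_0$. Since $\mathcal Y_0$ has rank $n+d$, both assertions follow.

(ii) Regard the $\varphi_i^{(j)}$ as independent variables, with total derivative $D$. Then

$$D\gamma=f(\gamma)+g(\gamma)\delta,\qquad g=(g_1,\dots,g_m).$$

Put $e_{i,k}=\partial/\partial\varphi_i^{(s_i-k)}$, with $e_{i,k}=0$ for $k>s_i$, so that $[e_{i,k},D]=e_{i,k+1}$. The vectors $b_i=e_{i,0}\delta$ span $N_0^\perp$. Starting from $e_{i,0}\gamma=0$, we get

$$
\begin{aligned}
e_{i,1}\gamma&=e_{i,0}D\gamma=g_{b_i},\\
e_{i,2}\gamma&=e_{i,1}D\gamma-D(g_{b_i})\equiv[g_{b_i},F_u]\pmod{\mathcal D}.
\end{aligned}\tag{5}
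$$

Let $\omega=\sum\omega_j(x,u)\,dx_j$ annihilate $\mathcal D+[F_u,\mathcal D]$. Pull it back by $(\gamma,\delta)$ to the space of the variables $\varphi_i^{(j)}$, $j\le s_i$. By (5), it annihilates the commuting fields $e_{i,k}$ with $k\le2$. Hence $d\omega$ vanishes on their span, which is $\mathcal Y_2^\perp$.

Let $a\in N_2^\perp$. By the definition of $N_2$, there is $e\in\mathcal Y_2^\perp$ with $dx(e)=0$ and $du(e)=a$. Write $\partial_a=\sum a_j\,\partial/\partial u_j$. Differentiating the identities $\omega(g_j)=0$ and $\omega([g_j,F_u])=0$ gives

$$(\partial_a\omega)(g_j)=0,\qquad (\partial_a\omega)([g_j,F_u])=-\omega([g_j,g_a]).$$

Consequently,

$$0=d\omega(e,e_{i,2})=(\partial_a\omega)(e_{i,2}\gamma)=-\omega([g_{b_i},g_a]).$$

This holds for every $\omega$ and every $i$, which proves (ii). ∎

Now assume (N) and $d\le9$. Condition (N) holds at all $x$ near $x_0$. For each such $x$, condition (N2) also holds with $u^*$ replaced by any $u$ outside a proper algebraic subset. So, arbitrarily close to the given point, there is an open set on which Lemma 2 applies and (N2) holds for $(u,a^*)$, where $u$ is the current value of the control. We work on that set.

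The space $\mathcal D+[F_u,\mathcal D]$ has dimension at most $2m$. Lemma 2(ii) therefore gives

$$\rho(u,a)\le2m+c_0\qquad\text{for all }a\in N_2^\perp\otimes\mathbb C.$$

If $c_2=0$, then $\rho(u,a^*)\le2m+9$, contrary to (N2). If $c_2$ is $1$ or $2$, then $c_0\le9-c_1-c_2\le7$, again contrary to (N2). Thus $c_2\ge3$, and Lemma 2(i) forces

$$c_0=c_1=c_2=3,\qquad c_3=0,\qquad d=9,\qquad \mathcal Y_0\subset\operatorname{span}\{dx,du,d\dot u,d\ddot u\}.$$

If a function depends on $u^{(k)}$, with $k\ge0$ maximal, then its third derivative depends on $u^{(k+3)}$. Hence every $\varphi_i^{(j)}$ with $0\le j\le s_i-4$ is locally a function of $x$ alone.

Suppose that $s_i\ge5$. Then both $\varphi_i$ and $\dot\varphi_i$ are functions of $x$, so $L_{g_j}\varphi_i=0$ for all $j$. By (N1), $d\varphi_i=0$, which is impossible. Thus all $s_i\le4$. Since $\sum s_i=n+9=4m$, all $s_i$ equal $4$, and so $\varphi=\varphi(x)$. This is property (a) of Theorem 1.

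Now $\mathcal Y_2=\operatorname{span}\{d\varphi,d\dot\varphi\}$. So $N_2$ is the row space of $L_g\varphi$, which gives (b) with $l=3$. As shown in Section 6.1, (a) and (b) imply that $\mathcal W$ is involutive. It thus corresponds to an isotropic subspace of dimension $r$, and (N3) gives (c). ∎

### 6.3 Proof of Theorem 2

*The matrices.* We follow [4, Proposition 2.1]. A general point of $\mathbb P^3$ lies on no tangent line of $C$ and on no line meeting $C$ in three or more points [9, IV.3.10 and its proof]. Choose such a real point $\xi^1=(1,v^1)\notin C$. Then choose a real $\xi^2=(0,v^2)$ such that the line through $\xi^1$ and $\xi^2$ misses $C$. Let $\eta_0,\dots,\eta_3$ be the coordinates dual to a real basis starting with $\xi^1,\xi^2$.

The projection $\pi=(\eta_2:\eta_3):C\to\mathbb P^1$ is finite of degree $r$. By Riemann–Roch, $H^1(L)=H^0(L)=0$, so $\pi_*L\cong\mathcal O(-1)^r$. The module $\bigoplus_jH^0(L(1+j))$ of real sections is therefore free over $\mathbb R[\eta_2,\eta_3]$, on $r$ generators of degree zero.

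Multiplication by $\eta_0$ and by $\eta_1$ is given by commuting matrices $A_0$ and $B_0$ of linear forms in $\eta_2,\eta_3$. Put

$$A=\eta_0I-A_0(\eta_2,\eta_3),\qquad B=\eta_1I-B_0(\eta_2,\eta_3). \tag{6}$$

Then $Q=(A\ \ B)$ presents this module, so its cokernel sheaf is $L(1)$. Conditions (C1) and (4) hold, and $\Omega(\xi^2,\xi^1)=I$ gives (C2).

*A rank formula.* Let $\ell$ be the line through distinct complex points $\xi\notin C$ and $\xi'$, and let $\nu$ be the length of the scheme $C\cap\ell$. We claim that

$$\operatorname{rk}\begin{pmatrix}P(\xi)&P(\xi')\end{pmatrix}=r+\operatorname{rk}\Omega(\xi,\xi')=2r-\nu. \tag{7}$$

The first equality follows from Lemma 1, because $Q(\xi)$ is surjective.

For the second, let $\mathcal I$ be the image of $Q|_\ell:\mathcal O_\ell(-1)^{2r}\to\mathcal O_\ell^{\,r}$. It is a vector bundle of rank $r$ and degree $-\nu$. It is both a quotient of $\mathcal O_\ell(-1)^{2r}$ and a subsheaf of $\mathcal O_\ell^{\,r}$, so

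$$\mathcal I\cong\mathcal O_\ell(-1)^\nu\oplus\mathcal O_\ell^{\,r-\nu}.$$

View a constant row vector as a map $\mathcal O_\ell(-1)^{2r}\to\mathcal O_\ell(-1)$. By Lemma 1, it annihilates $P(\xi)$ and $P(\xi')$ exactly when it annihilates $\ker Q$ at the general point of $\ell$, that is, when it factors through $\mathcal I$. Such vectors form the space $\operatorname{Hom}(\mathcal I,\mathcal O_\ell(-1))$, which has dimension $\nu$. This proves (7).

*Proof of (i).* For $\Sigma_{C,L}$ we have $k=0$, so $\Delta=-\Omega(\xi,\dot\xi)$. This matrix is singular if $\dot v=0$. It is also singular if $\xi\in C$, since $Q(\xi)$ is then not surjective. In all other cases, apply (7) and Theorem 1.

*Proof of (ii).* Write controls as pairs $(v,\tilde v)$, and take $u^*=(v^1,0)$ and $a^*=(v^2,0)$. The subspace $W_0=\{v=0\}$ is isotropic. The brackets $[\partial_w,X_\xi]$ are the columns of $P(\xi)$, placed along $\partial_p,\partial_q$, and $\operatorname{span}\{\partial_p,\partial_q\}\cap\mathcal D=0$.

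Let $a=(v',\tilde v')$ with $v'\ne0$. Apply (7) to the line through $\xi^1$ and $(0,v')$. Since $r\ge13$, we get

$$\rho(u^*,a)\ge m+2r-\nu\ge2m+10-\nu .$$

Here $\nu\le2$ by the choice of $\xi^1$, and $\nu=0$ for $a=a^*$. No subspace of codimension two is contained in $W_0$. This proves (N2).

For any system, *(N2) implies that there is at most one isotropic subspace of dimension $r$*. Indeed, if $b$ lies in such a subspace, then $[g_b,\mathcal D]$ has dimension at most $3$ modulo $\mathcal D$. The sum of two distinct such subspaces would have codimension at most two, and on it we would have $\rho(u^*,a)\le2m+6$. So (N3) has to be checked for $W_0$ only, where it follows from (7).

The plane $\xi_0=0$ meets $C$ in finitely many points, so it contains a real line missing $C$. Let $\xi,\xi'$ span that line. The fields $X_\xi,X_{\xi'}$ are constant combinations of the $g_i$. By (7), their brackets with $\partial_w$ give all constant fields along $\partial_p,\partial_q$. The brackets of these with $X_\xi$ give all of $\partial_y$, because $Q(\xi)$ is surjective. This proves (N1).

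Finally, the flat output $(z,y)$ has $\sum s_i\le4m=n+9$. By Proposition 1, no flat output has weight below $n+m+9$. ∎

### 6.4 Proof of Theorem 3

Let $M_G$ be the coarse moduli space of smooth curves of genus $G$. Let $J_G$ be that of pairs $(C,L)$ with $\deg L=G-1$. Both are irreducible varieties. We use the following published results.

**(F1)** $J_{10}$ has Kodaira dimension $0$. This is due to Casalaina-Martin, Kass and Viviani [2, Corollary C], extending work of Farkas–Verra and Bini–Fontanari–Viviani. In particular, no rational map from an affine space to $J_{10}$ is dominant.

**(F2)** $M_{24}$ is of general type. This is due to Eisenbud and Harris [3], extending work of Harris–Mumford.

**(F3)** Let $Y$ be a compact complex manifold of general type, and let $E$ be a proper analytic subset of a connected complex manifold $U$ with $\dim U=\dim Y$. Every meromorphic map $U\setminus E\to Y$ of generic rank $\dim Y$ extends meromorphically to $U$. This is due to Kobayashi and Ochiai [10].

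**(F4)** On a curve of genus $G\geq2$, a general effective divisor of degree at least $G+3$ is very ample. A general projection to $\mathbb P^3$ of a smooth projective curve is an embedding. See [9, IV.6.1, IV.3.5 and their proofs].

Take $G=10$ in case (i) and $G=24$ in case (ii). In both cases $r=m-3\ge G+3$.

*Step 1: an algebraic set containing the flat jets.* Let $\mathcal N$ be the Zariski open set of complex triples $(j,u^*,a^*)$ satisfying (N), where $j$ is the 2-jet of a system. Given such a triple and an isotropic $W$ of dimension $r$, put $V=\mathbb C\oplus(\mathbb C^m/W)$. For $\xi=(\xi_0,u)\in V$, define

$$\Pi(\xi):W\to\mathbb C^n/\mathcal D,\qquad b\mapsto[g_b,\xi_0f+g_u].$$

Let $\xi^1=(1,u^*)$ and $\xi^2=(0,a^*)$. By (N3), the map $\big(\Pi(\xi^1)\ \ \Pi(\xi^2)\big)$ is injective on $W\oplus W$.

Let $Z\subset\mathcal N\times\operatorname{Gr}(r,m)$ be the set where $W$ is isotropic and, for every $\xi\in V$, there are $A(\xi),B(\xi)\in\operatorname{End}W$ with

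$$\Pi(\xi)=\Pi(\xi^1)A(\xi)+\Pi(\xi^2)B(\xi),\qquad A(\xi)B(\xi)=B(\xi)A(\xi). \tag{8}$$

By the injectivity just noted, $Z$ is Zariski closed, and $A,B$ are unique, linear in $\xi$ and regular on $Z$. The projection $\operatorname{pr}:Z\to\mathcal N$ is proper, so its image is closed. It is injective, because (N2) makes $W$ unique (Section 6.3).

Suppose that a member $(\Sigma,x_0)$ of one of the forms satisfies (N) for a real pair $(u^*,a^*)$. We claim that its triple lies in $\operatorname{pr}Z$. By openness of (N) and Proposition 1, the construction of Section 6.1 applies, with this pair, at states arbitrarily close to $x_0$. In the resulting coordinates $\Pi=P$, so (4) and (C1) give (8). The claim follows because $\operatorname{pr}Z$ is closed in $\mathcal N$.

*Step 2: a morphism to the moduli space.* Locally on $Z$, choose a frame of $W$ and a frame of $V$ starting with $\xi^1,\xi^2$. Uniqueness in (8) gives (4). So $A$ and $B$ have the shape (6), with commuting $A_0,B_0$.

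The graded cokernel of $(A\ \ B)$ is then free of rank $r$ over $\mathcal O_Z[\eta_2,\eta_3]$, with $\eta_0,\eta_1$ acting as $A_0,B_0$. Hence the associated sheaves $\mathcal F$ on $\mathbb P(V)$ form a family that is flat over $Z$ in the sense of algebraic geometry, with $\chi(\mathcal F(k))=r(k+1)$.

Let $Z_G\subset Z$ be the locus where $\mathcal F$ is a line bundle on a smooth connected curve of genus $G$. This locus is Zariski open. Indeed, by Nakayama's lemma and properness, $\mathcal F$ is locally generated by one element over a neighborhood of any point of $Z_G$. It is then a line bundle on the subscheme $\mathcal C$ defined by its annihilator, and so $\mathcal C$ is flat over that neighborhood. In a flat projective family, the fibers near a smooth connected curve are smooth connected curves of the same genus.

Since $\chi(\mathcal F(-1))=0$, the pairs $(\mathcal C,\mathcal F(-1))$ define a morphism

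$$\mu:Z_G\to J_G.$$

Consider a system $\Sigma_{C,L}$ as in Theorem 2(ii), with $C$ of genus $G$, and take the pair $(u^*,a^*)$ of Section 6.3. At every state, the matrices in (8) are those of (6). So this system defines a point of $Z_G$ at which $\mu$ takes the value $(C,L)$. The tensor $\Pi$ is feedback invariant, so the same holds for every equivalent germ, with the transformed pair.

*Step 3: one form reaches only a thin set of moduli.* Call a set *thin* if it lies in a countable union of nowhere dense, locally closed analytic subsets.

Let $\Phi$ and $O$ describe one of the forms. Let $T\subset\mathbb C^{N+2m}$ consist of the points $(t,u^*,a^*)$ such that the denominators of $\Phi$ do not vanish at $t$ and $(\Phi(t),u^*,a^*)\in\mathcal N$. Suppose that $T$ is not empty. Then its complement is a proper algebraic subset in case (i), and a proper analytic subset in case (ii).

Thus $T$ meets the interior of $O\times\mathbb R^{2m}$ in a nonempty real open set. By Step 1, this set is mapped into $\operatorname{pr}Z$. By the identity theorem, all of $T$ is mapped into $\operatorname{pr}Z$.

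Since $\operatorname{pr}$ is proper and injective, the map lifts to a continuous map $T\to Z$. Its graph is algebraic in case (i) and analytic in case (ii). As $T$ is smooth, the lift is regular in case (i) and holomorphic in case (ii).

Let $T_G$ be the preimage of $Z_G$. It is also the preimage of the Zariski open set $\mathcal N\setminus\operatorname{pr}(Z\setminus Z_G)$. Hence it is either empty or the complement of a proper algebraic (respectively analytic) subset of $\mathbb C^{N+2m}$. Composing the lift with $\mu$ gives

$$\Psi:T_G\to J_G .$$

By Step 2, if a germ of such a system $\Sigma_{C,L}$ is equivalent to a member of the form, then $(C,L)\in\Psi(T_G)$.

In case (i), (F1) shows that $\Psi(T_G)$ lies in a proper closed subvariety, so it is thin.

In case (ii), suppose that the composite $T_G\to M_G$ has rank $3G-3$ somewhere. Restrict it to an affine subspace of dimension $3G-3$ on which it still attains that rank, and pass to a smooth projective model of $M_G$. By (F2) and (F3), the map extends meromorphically to the affine subspace, and then to its projective closure. The extension is a dominant rational map from a projective space to a variety of general type, which is impossible. So the rank is everywhere less than $3G-3$. The image in $M_G$ is therefore thin, and so is $\Psi(T_G)$.

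*Step 4: a real curve outside the catalogue.* By Step 3, the union of the sets $\Psi(T_G)$ over the countable collection is a thin set $R\subset J_G$.

Let $S$ be the moduli space of curves of genus $G$ with distinct marked points $o_0,\dots,o_G$ and no nontrivial automorphism fixing them. It is a smooth irreducible fine moduli space, defined over $\mathbb R$. It has real points: mark general real points on any real curve of genus $G$ that has a real point. Hence $S(\mathbb R)$ is a manifold of real dimension $\dim_{\mathbb C}S$, and every thin subset of $S$ meets it in a set of measure zero.

By Jacobi inversion, the morphism

$$S\to J_G,\qquad (C;o_0,\dots,o_G)\mapsto\big(C,\ L=\mathcal O_C(o_1+\dots+o_G-o_0)\big)$$

is dominant. The preimage of $R$ is therefore thin, and so is the locus where $H^0(L)\ne0$. Choose a real point of $S$ outside these two sets.

By (F4) and the density of real points, its curve $C$ has a real embedding of degree $r$ in $\mathbb P^3$. We may assume that the image does not lie in the plane $\xi_0=0$. By Theorem 2, $\Sigma_{C,L}$ is $x$-flat and has differential difference $9$ at every state. Since $(C,L)\notin R$, none of its germs is static feedback equivalent to a member of the collection. ∎

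## References

[1] P. Brunovský. A classification of linear controllable systems. *Kybernetika* 6 (1970).

[2] S. Casalaina-Martin, J. L. Kass, F. Viviani. The singularities and birational geometry of the universal compactified Jacobian. arXiv:1408.3494; *Algebraic Geometry* 4 (2017).

[3] D. Eisenbud, J. Harris. The Kodaira dimension of the moduli space of curves of genus $\ge23$. *Invent. Math.* 90 (1987).

[4] D. Eisenbud, F.-O. Schreyer, with an appendix by J. Weyman. Resultants and Chow forms via exterior syzygies. arXiv:math/0111040; *J. Amer. Math. Soc.* 16 (2003).

[5] M. Fliess, J. Lévine, P. Martin, P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. *Int. J. Control* 61 (1995).

[6] C. Gstöttner, B. Kolar, M. Schöberl. A triangular normal form for x-flat control-affine two-input systems. arXiv:2403.15592.

[7] G. Hartl, C. Gstöttner, M. Schöberl. On triangular forms for x-flat control-affine systems with two inputs. arXiv:2505.15562.

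[8] G. Hartl, C. Gstöttner, M. Schöberl. A structurally flat triangular form for three-input systems. arXiv:2604.02510.

[9] R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

[10] S. Kobayashi, T. Ochiai. Meromorphic mappings onto compact complex spaces of general type. *Invent. Math.* 31 (1975).

[11] B. Kolar, M. Schöberl, K. Schlacher. Properties of flat systems with regard to the parameterization of the system variables by the flat output. *IFAC-PapersOnLine* 49(18) (2016).

[12] F. Nicolau, C. Gstöttner, W. Respondek. Normal forms for $x$-flat two-input control-affine systems in dimension five. arXiv preprint, January 2023.

[13] F. Nicolau, W. Respondek. Normal forms for multi-input flat systems of minimal differential weight. *Int. J. Robust Nonlinear Control* 29 (2019).

[14] J.-B. Pomet. On dynamic feedback linearization of four-dimensional affine control systems with two inputs. *ESAIM Control Optim. Calc. Var.* 2 (1997).

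[15] P. Rouchon. Necessary condition and genericity of dynamic feedback linearization. *J. Math. Systems Estim. Control* 4 (1994).

[16] W. M. Sluis. A necessary condition for dynamic feedback linearization. *Systems Control Lett.* 21 (1993).
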